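# Submodular Reinforcement Learning Without a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted reinforcement learning (RL) with additive rewards is solved by a stationary policy, which sees neither the time nor the past. In submodular RL, the reward is a submodular function of the visited states, and existing guarantees let the policy read the time. We ask what is lost when this clock is removed. For effective horizon $H$ and $n$ states, the worst-case ratio between the best policy and the best stationary policy lies between $\Omega(\sqrt H)$ and $O(\sqrt{H\log n})$. It is $\Theta(\sqrt H)$ for coverage rewards and for deterministic dynamics. The upper bound holds whenever a policy is replaced by the stationary policy with the same occupancy measure, and a natural policy gradient method attains it in polynomial time. In deterministic environments, very little memory closes most of the gap. One bit gives ratio $O(\log H)$ if every move can be undone, and $\log_2\log H+O(1)$ bits give $O(\log^2H)$ in general. A constant ratio, however, needs $\Omega(\log H)$ bits.

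## 1 Introduction

Coverage, exploration and experiment design reward an agent for the *set* of states it visits, with diminishing returns. Prajapat, Mutný, Zeilinger and Krause (2024) study such tasks as submodular Markov decision processes (SMDPs). Although the reward depends on the history, they find that Markovian policies often perform well, and their Proposition 1 shows that such policies are optimal in deterministic environments.

These Markovian policies act on time-augmented states, so they can use the time as an index into a stored route. Yet in a typical coverage task, neither the dynamics nor the reward mentions time. Consider their building exploration task, in which two rooms are joined by a corridor. An agent in the corridor can tell from the clock which way it should be walking. Without the clock it cannot.

We ask how much of the power of Markovian policies comes from the clock. We work with discounting, where a clock has no value for additive rewards.

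**First,** we show that every stationary policy can lose a factor $\Omega(\sqrt H)$, even on a tree (Section 3). **Second,** we show that a stationary policy loses at most $O(\sqrt{H\log n})$ against any policy with the same occupancy measure, for all dynamics and all monotone submodular rewards. The logarithm disappears for coverage rewards. To our knowledge, the best earlier guarantee for memoryless policies was linear in $H$, even with a clock. **Third,** we give a polynomial-time algorithm that finds a stationary policy with this ratio (Section 4). **Lastly,** we bound the memory needed to replace the clock in deterministic environments (Section 5).

| Setting | Memory states | Lower bound on the worst-case ratio | Upper bound |
|---|---|---|---|
| General | 1 | $\Omega(\sqrt H)$ | $O(\sqrt{H\log n})$ |
| Coverage reward or deterministic | 1 | $\Omega(\sqrt H)$ | $O(\sqrt H)$ |
| Deterministic and undirected | 2 | $\Omega(\log H/\log\log H)$ | $O(\log H)$ |
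| Deterministic | $O(\log H)$ | $\Omega(\log H/\log\log H)$ | $O(\log^2H)$ |

## 2 Stationary Submodular RL: Preliminaries and Problem Statement

**Submodularity.** Let $V$ be a set of $n$ states. The reward $F:2^V\to\mathbb R_+$ is monotone and submodular, with $F(\emptyset)=0$. We write $F(X\mid S)=F(X\cup S)-F(S)$ and omit the braces around singletons. A *coverage reward* has the form $F(S)=\sum_e\omega_e\mathbf 1[S\cap X_e\ne\emptyset]$, with $\omega_e\ge0$ and $X_e\subseteq V$.

**Discounted SMDP.** Each state has a nonempty set of available actions from a finite set $\mathcal A$, where $|\mathcal A|\ge2$. The transition kernel is $P(w\mid v,a)$ and the initial distribution is $\rho$. We assume that every state is reachable.

Fix $H\ge2$ and $\gamma=1-1/H$, so that $1/4\le\gamma^H\le1/e$. After each visited state, the episode ends independently with probability $1/H$. We write $\tau=(s_0,\dots,s_T)$ for the episode and for its set of states, and put $s_{T+1}=\dagger$, a terminal symbol. The value of a policy is
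$$J(\pi)=\mathbb E_\pi F(\tau).$$
This equals the expected $\gamma$-discounted sum of marginal gains.

An SMDP is *deterministic* if its start and transitions are deterministic. Such an SMDP is *undirected* if every move can be reversed in one step.

**Policies.** A general policy may use the whole history. An *$m$-state policy* keeps a memory $i_t\in\{1,\dots,m\}$, with $i_0$ fixed, and draws $(a_t,i_{t+1})$ from a distribution that depends only on $(s_t,i_t)$. It is *stationary* if $m=1$. Let $\mathrm{OPT}$ and $\mathrm{OPT}_m$ be the suprema of $J$ over all policies and over $m$-state policies. A deterministic policy attains $\mathrm{OPT}$, since adding the visited set to the state gives an ordinary finite discounted MDP.

**Occupancy measures.** For a policy $\sigma$, let $d_\sigma(v,a)=\mathbb E_\sigma\sum_{t=0}^T\mathbf 1[s_t=v,a_t=a]$ and $d_\sigma(v)=\sum_ad_\sigma(v,a)$. Then $\Pr_\sigma(s_T=v)=d_\sigma(v)/H$. It is classical that the stationary policy $\bar\sigma(a\mid v)=d_\sigma(v,a)/d_\sigma(v)$ satisfies $d_{\bar\sigma}=d_\sigma$ (Altman, 1999, Chapter 3).

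**Problem statement.** We seek the worst case of $\mathrm{OPT}/\mathrm{OPT}_m$, chiefly for $m=1$. Subadditivity gives the baseline ratio $H$:
$$J(\sigma)\le\sum_vd_\sigma(v)F(v)=H\,\mathbb E_{\bar\sigma}F(s_T)\le H\,J(\bar\sigma).$$

## 3 Stationary Submodular RL: Theoretical Limits

Take a building with $\lceil\sqrt H\rceil$ corridors, each of that same length, leaving a central hall. The reward counts the corridor ends that are visited.

**Theorem 1.** *For every $H\ge2$ there is an undirected deterministic SMDP with $O(H)$ states and a coverage reward such that $\mathrm{OPT}=\Omega(\sqrt H)$ and $\mathrm{OPT}_1\le3/2$.*

The proof is in Appendix A. However a stationary policy is biased, it pays at least quadratically in a corridor's length for each round trip along it.

Prajapat et al. also consider policies that see the last $k$ steps. A short window is no substitute for the clock.

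**Corollary 1.** *For $1\le k\le H/2-1$ there is a deterministic SMDP in which every time-independent policy that sees only the last $k$ steps loses a factor $\Omega(\sqrt{H/k})$.*

## 4 General Guarantee and Algorithm

**Approach.** From a stationary policy $\pi$ we build an additive reward that dominates $F$ on every trajectory and is not too large on the trajectories of $\pi$.

Let $V_\pi=\{v:d_\pi(v)>0\}$, and let $\tau^{<x}$ be the set of states visited before the first visit to $x$. For $x,v\in V_\pi$, define under $\pi$
$$p_x=\Pr(x\in\tau),\qquad c(x)=\mathbb E\big[F(x\mid\tau^{<x})\,\big|\,x\in\tau\big],\qquad h_x(v)=\Pr(x\in\tau\mid s_T=v).$$
Thus $c(x)$ is the mean marginal gain of discovering $x$. The number $h_x(v)$ is the belief that $x$ has been visited, held by an observer who sees only the current state $v$. We discard small beliefs by setting
$$\kappa_x(v)=\Big(h_x(v)-\frac1{2n}\Big)_+,\qquad\kappa_x(\dagger)=0.$$
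The additive reward pays for each decrease in these beliefs:
$$r_\pi(v,w)=2\sum_{x\in V_\pi}c(x)\big(\kappa_x(v)-\kappa_x(w)\big)_+.\tag{1}$$
Set
$$\alpha=2+2\sqrt{2H\ln(2n)},\qquad\alpha_0=2+2\sqrt{2H\ln2}.$$

**Theorem 2.** *Let $\pi$ be stationary.*

*(i) For every sequence $y_0,\dots,y_k\in V_\pi$, with $y_{k+1}=\dagger$,*
$$F(\{y_0,\dots,y_k\})\le\sum_{t=0}^kr_\pi(y_t,y_{t+1}).$$

*(ii) $\mathbb E_\pi\sum_{t=0}^Tr_\pi(s_t,s_{t+1})\le\alpha J(\pi)$.*

The proof is in Appendix B. Part (i) uses submodularity to show that any value a trajectory collects must be paid for by later decreases in belief. Part (ii) bounds the squared changes of each belief by an entropy calculation. Passing from squared changes to absolute changes costs the square root.

The expectation of an additive reward depends only on the occupancy measure. This gives our main result.

**Theorem 3.** *In every SMDP, every policy $\sigma$ satisfies $J(\sigma)\le\alpha J(\bar\sigma)$. For coverage rewards, $\alpha$ can be replaced by $\alpha_0$. Hence $\mathrm{OPT}\le\alpha\,\mathrm{OPT}_1$ always. Moreover, $\mathrm{OPT}\le\alpha_0\,\mathrm{OPT}_1$ if the reward is a coverage reward or the SMDP is deterministic.*

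In particular, a learner that exactly matches a demonstrator's occupancy measure with a stationary policy keeps a $1/\alpha$ fraction of every monotone submodular reward at once.

**Algorithm.** Suppose that $P$ and $\rho$ are known and $F$ is given by a value oracle, scaled so that $F(V)=1$. Let $P_\pi$ be the transition matrix of $\pi$ and $G=(I-\gamma P_\pi)^{-1}$. The strong Markov property gives
$$p_x=\frac{d_\pi(x)}{G(x,x)},\qquad h_x(v)=\frac{p_xG(x,v)}{d_\pi(v)}.$$
So only $c$ has to be estimated. We run natural policy gradient on the reward (1), rebuilding the reward in every epoch.

> **Algorithm 1.** Input: $K,N,\xi,\eta$. Let $\pi_1$ be uniform. For $j=1,\dots,K$:
>
> 1. Sample $N$ episodes of $\pi_j$. Let $\hat g_j(x)$ be the sample mean of $\mathbf 1[x\in\tau]F(x\mid\tau^{<x})$.
> 2. Define $r_j$ by (1) for $\pi_j$, replacing $c(x)$ by $\hat c_j(x)=\min\{1,(\hat g_j(x)+\xi)/p_x\}$.
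> 3. Compute the action values $Q_j$ of $\pi_j$ for the additive reward $r_j$.
> 4. Set $\pi_{j+1}(a\mid v)\propto\pi_j(a\mid v)\exp(\eta Q_j(v,a))$.
>
> Return the $\pi_j$ with the largest $\sum_x\hat g_j(x)$.

**Theorem 4.** *For $\varepsilon,\delta\in(0,1)$ and suitable parameters, Algorithm 1 returns, with probability at least $1-\delta$, a stationary policy of value at least $(\mathrm{OPT}-\varepsilon)/\alpha$. The expected number of arithmetic operations and oracle calls is polynomial in $n$, $|\mathcal A|$, $H$, $1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in Appendix C. By Theorem 1, no algorithm that returns a stationary policy can improve this worst-case ratio by more than $O(\sqrt{\log n})$.

## 5 Provable Guarantees with Little Memory in Deterministic Settings

In a single corridor, a direction bit replaces the clock. In a general environment, the agent must also decide what to do on returning to a junction, and it cannot store which branches it has finished. Random choices at junctions turn out to be nearly sufficient.

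**Theorem 5.** *Consider a deterministic SMDP.*

*(a) If it is undirected, then $\mathrm{OPT}\le O(\log H)\,\mathrm{OPT}_2$.*

*(b) In general, $\mathrm{OPT}\le O(D^2H^{1/(D+1)})\,\mathrm{OPT}_{2D+1}$ for every integer $D\ge1$. In particular, $O(\log H)$ memory states give ratio $O(\log^2H)$.*

The proof is in Appendix D. Both policies are arranged so that each target is reached through few levels of random choice. Part (a) is optimal up to a factor $O(\log\log H)$, by the next result.

**Theorem 6.** *For all sufficiently large $H$ and all $m\ge1$, there is an undirected deterministic SMDP with a coverage reward such that*
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_m}=\Omega\Big(\frac{\log H}{\log m+\log\log H}\Big).$$

The proof is in Appendix E. A constant ratio therefore needs $H^{\Omega(1)}$ memory states. Up to a constant factor, this is as many bits as a clock that counts to $H$.

## 6 Related Work

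**Submodular MDPs.** Wang et al. (2020) obtain ratio $O(H)$ with time-dependent Markovian policies. Prajapat et al. (2024), De Santi et al. (2024) and Zolfimoselo et al. (2026) give guarantees under curvature assumptions.

The closest work is that of Rohwedder and Zenklusen (2026). They obtain ratios $O(\log H)$ and $O(H^\varepsilon)$ with policies that read the time and condition on $O(\log H)$ and $O(1/\varepsilon)$ visited states, respectively. The idea of certifying a policy by a linear upper bound on $F$, built from its own past conditioned on a state, appears in their Lemma 5. When no earlier state is remembered, their bound is linear in $H$. Theorem 2 reduces this to a square root and needs no clock. Their ratios are better than ours for unrestricted policies, and Theorem 1 shows that stationary policies cannot match them.

**Convex RL.** Mutti et al. (2022) show that Markovian policies can be suboptimal for the entropy of a single trajectory, although they realize all occupancy measures. Theorems 1 and 3 quantify the corresponding loss for submodular rewards.

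**Beliefs and random walks.** Our belief estimate adapts the entropy bound on the variation of a posterior from repeated games (Neyman, 2013). Using a direction bit to avoid diffusion is the idea behind lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000). Amir et al. (2023) find a gap between zero bits and one bit for patrolling grids with local sensing. Appendix D uses the excess argument of Blum et al. (2007) and the heavy paths of Sleator and Tarjan (1983).

## 7 Conclusion

In the worst case, stationary policies lose the square root of the horizon in submodular RL. Our bounds are tight for coverage rewards and for deterministic dynamics, and tight up to $\sqrt{\log n}$ in general. We do not know whether that factor is necessary. We also leave open whether a constant number of memory states gives a polylogarithmic ratio in directed or stochastic environments.

## References

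- E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall, 1999.
- M. Amir, D. Rabinovich, A. Bruckstein. Patrolling grids with a bit of memory. arXiv:2307.09214, 2023.
- A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 2007.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.
- R. De Santi, M. Prajapat, A. Krause. Global reinforcement learning: beyond linear and convex rewards via submodular semi-gradient methods. ICML, 2024.
- P. Diaconis, S. Holmes, R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
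- M. Mutti, R. De Santi, M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. ICML, 2022.
- A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*, 2013.
- M. Prajapat, M. Mutný, M. Zeilinger, A. Krause. Submodular reinforcement learning. ICLR, 2024.
- L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
- D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.
- R. Wang, H. Zhang, D. Chaplot, D. Garagić, R. Salakhutdinov. Planning with submodular objective functions. arXiv:2010.11863, 2020.
- Y. Zolfimoselo, N. Geroliminis, M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

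# Appendix

Geometric variables take values in $\{0,1,\dots\}$. We repeatedly use the following fact. Suppose that a geometric number of independent trials is made, with mean $\mu$, and each succeeds with probability $q$. Then the number of successes is geometric with mean $\mu q$. Hence the probability $q'$ of at least one success satisfies
$$\frac1{q'}=1+\frac1{\mu q}.\tag{2}$$

## A Lower Bound for Stationary Policies

**Proof of Theorem 1.** Let $L=\lceil\sqrt H\rceil$. Attach $L$ paths of length $L$ to the start, and let $F$ count the visited leaves. A tour has length $2L^2\le8H$, so $\mathrm{OPT}\ge\gamma^{8H}L=\Omega(\sqrt H)$.

Fix a stationary policy and one path, with vertices $0,\dots,L$ numbered from the start. A *trip at $i$* begins with a step $i-1\to i$. It is *complete* if it ends with a step $i\to i-1$ before the episode ends. Let $q_i$ be the probability that a trip at $i$ reaches the leaf, conditional on being complete. Let $\ell$ be the mean length of a complete trip at $1$. We claim that
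$$q_1\le\frac{\ell}{2L^2}.\tag{3}$$

We may assume that complete trips at $1$ occur and that $q_1>0$. Conditional on completion, a trip at $i<L$ contains a geometric number of independent complete trips at $i+1$. Call its mean $\mu_i$, and put $u_1=1$ and $u_i=\mu_1\cdots\mu_{i-1}$. By (2) and $q_L=1$,
$$\frac1{q_1}=\sum_{i=1}^L\frac1{u_i}.$$
Each complete trip contributes its own first and last step, so $\ell=2\sum_iu_i$. Cauchy–Schwarz gives (3).

Multiply (3) by the expected number of complete trips at $1$, and sum over the paths. These trips have total expected length at most $H$. So the expected number of them that reach a leaf is at most $H/(2L^2)\le1/2$. The final, incomplete trip visits at most one more leaf. ∎

**Proof of Corollary 1.** Take the instance of Theorem 1 for horizon $H'=1/(1-\gamma^{k+1})\ge H/(k+1)\ge2$. Replace each state by a one-way path of $k+1$ states. Put the original reward on its first state and the original choices on its last, with a single action elsewhere. Whenever there is a choice, the last $k$ steps reveal only the current original state. A window policy therefore acts as a stationary policy in the original instance, with discount $\gamma^{k+1}$. ∎

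## B Upper Bound for Stationary Policies

Fix a stationary $\pi$, restrict the states to $V_\pi$, and write $d=d_\pi$. Let $d(v,w)=\gamma d(v)P_\pi(v,w)$ be the expected number of steps from $v$ to $w$. Then
$$\sum_wd(v,w)=\gamma d(v),\qquad\sum_vd(v,w)=d(w)-\rho(w).\tag{4}$$

### B.1 Variation of a belief

**Lemma 1.** *Let $X\subseteq V$ and $0<\epsilon<1$. Put $p=\Pr(\tau\cap X\neq\emptyset)$, $h(v)=\Pr(\tau\cap X\ne\emptyset\mid s_T=v)$, $\kappa=(h-\epsilon)_+$ and $\kappa(\dagger)=0$. Then*
$$\mathbb E\sum_{t=0}^T\big(\kappa(s_t)-\kappa(s_{t+1})\big)_+\le p\Big(1+\sqrt{2H\ln(1/\epsilon)}\Big).$$

*Proof.* Each visit is the last with probability $1/H$. Hence $d(v)h(v)$ is the expected number of visits to $v$ at or after the first visit to $X$. Let $q(w)$ be the probability that $X$ is first visited at $w$, so that $\sum_wq(w)=p$. By the Markov property,
$$\sum_vd(v)h(v)=pH,\qquad d(w)h(w)=q(w)+\sum_vd(v,w)h(v).\tag{5}$$
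Combining (4) and (5) gives
$$\sum_vd(v,w)\big(h(v)-h(w)\big)=\rho(w)h(w)-q(w).\tag{6}$$

Let $\varphi(0)=0$ and $\varphi'(u)=\ln\max\{1,u/\epsilon\}$. This function is convex, and $0\le\varphi(u)\le u\varphi'(u)$. Put
$$\mathcal B(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\ge0.$$
By (4) and (6),
$$\begin{aligned}
\sum_{v,w}d(v,w)\mathcal B(h(v),h(w))
={}&-\frac1H\sum_vd(v)\varphi(h(v))\\
&+\sum_w\rho(w)\big[\varphi(h(w))-h(w)\varphi'(h(w))\big]\\
&+\sum_wq(w)\varphi'(h(w))\ \le\ p\ln(1/\epsilon).
\end{aligned}\tag{7}$$

If $a>b':=\max\{b,\epsilon\}$, then
$$\mathcal B(a,b)=\int_{b'}^a\frac{a-u}u\,du\ge\frac{(a-b')^2}{2a}.$$
Therefore $(\kappa(v)-\kappa(w))_+\le\sqrt{2h(v)\mathcal B(h(v),h(w))}$ for all $v,w$. By Cauchy–Schwarz, (4), (5) and (7),
$$\sum_{v,w}d(v,w)(\kappa(v)-\kappa(w))_+\le\sqrt{2pH}\,\sqrt{p\ln(1/\epsilon)}.$$
The step to $\dagger$ contributes $\mathbb E\kappa(s_T)\le\mathbb Eh(s_T)=p$. ∎

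### B.2 Proof of Theorem 2

**Part (i).** For $S\subseteq V$, let
$$c_S(x)=\mathbb E\big[F(x\mid S\cup\tau^{<x})\,\big|\,x\in\tau\big].$$
This is nonnegative and nonincreasing in $S$, and $c_\emptyset=c$.

We have $F(\tau\mid S)=\sum_{x\in\tau}F(x\mid S\cup\tau^{<x})$. Given $x\in\tau$, the strong Markov property at the first visit to $x$ makes $\tau^{<x}$ independent of $s_T$. Hence
$$\mathbb E\big[F(\tau\mid S)\,\big|\,s_T=v\big]=\sum_xh_x(v)c_S(x).\tag{8}$$

Fix $S$ and $v$, and put $\delta_x=c_S(x)-c_{S\cup v}(x)\ge0$. If $v\in\tau$, then $F(\tau\mid S)-F(\tau\mid S\cup v)=F(v\mid S)$. Subtracting two instances of (8) therefore gives
$$\sum_xh_x(v)\delta_x=F(v\mid S).$$
For every $U\supseteq S$,
$$F(x\mid U)-F(x\mid U\cup v)=F(v\mid U)-F(v\mid U\cup x)\le F(v\mid S).$$
Thus $\delta_x\le F(v\mid S)$ for each $x$.

Define $\Phi(S,v)=\sum_x\kappa_x(v)c_S(x)\ge0$, so that $\Phi(S,\dagger)=0$. Since $\kappa_x\ge h_x-1/(2n)$ on $V_\pi$, the two facts about $\delta_x$ give
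$$\Phi(S,v)-\Phi(S\cup v,v)=\sum_x\kappa_x(v)\delta_x\ge\tfrac12F(v\mid S).\tag{9}$$
Since $0\le c_S\le c$, we also have
$$\Phi(S,v)-\Phi(S,w)\le\tfrac12r_\pi(v,w).\tag{10}$$

Let $S_t=\{y_t,\dots,y_k\}$ and $S_{k+1}=\emptyset$. Applying (9) and then (10) with $S=S_{t+1}$ yields
$$\tfrac12F(y_t\mid S_{t+1})\le\tfrac12r_\pi(y_t,y_{t+1})+\Phi(S_{t+1},y_{t+1})-\Phi(S_t,y_t).$$
Sum over $t=0,\dots,k$. The left side sums to $F(S_0)/2$, and the $\Phi$ terms sum to $-\Phi(S_0,y_0)\le0$.

**Part (ii).** Apply Lemma 1 to each $X=\{x\}$ with $\epsilon=1/(2n)$. This gives
$$\mathbb E_\pi\sum_{t=0}^Tr_\pi(s_t,s_{t+1})\le\alpha\sum_xp_xc(x).\tag{11}$$
The last sum is $J(\pi)$. Note that (11) also holds if $c$ is replaced, both there and in (1), by any nonnegative weights. ∎

### B.3 Proof of Theorem 3

Let $\pi=\bar\sigma$. Since $d_\sigma=d_\pi$, the episodes of $\sigma$ stay in $V_\pi$ almost surely, and the two policies collect the same expected sum of $r_\pi$. Theorem 2 gives $J(\sigma)\le\alpha J(\pi)$.

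For a coverage reward, let $\kappa_e$ be the function of Lemma 1 for $X_e$ and $\epsilon=1/2$. Use the reward $2\sum_e\omega_e(\kappa_e(v)-\kappa_e(w))_+$. On an episode that meets $X_e$, the function $\kappa_e$ takes the value $1/2$ and later the value $0$. So this reward dominates $F$. By Lemma 1, its expected sum under $\pi$ is at most $\alpha_0J(\pi)$.

For a deterministic SMDP, fix an optimal infinite walk $w_0,w_1,\dots$. Let $f(x)$ be its marginal gain at its first visit to $x$, or $0$ if there is no such visit. By submodularity and monotonicity,
$$\sum_{x\in S}f(x)\le F(S)\quad\text{for all }S,\text{ with equality on prefixes of the walk.}\tag{12}$$
The left side is a coverage reward under which the walk has value $\mathrm{OPT}$. The coverage bound completes the proof. ∎

## C Analysis of the Algorithm

**Proof of Theorem 4.** We use the reduction to per-state regret of Even-Dar et al. (2009). Set
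$$K=\Big\lceil\frac{8n^2H^4\ln|\mathcal A|}{\varepsilon^2}\Big\rceil,\quad\xi=\frac{\varepsilon}{8n\alpha},\quad N=\Big\lceil\frac{\ln(2nK/\delta)}{2\xi^2}\Big\rceil,\quad\eta=\frac{\sqrt{8\ln|\mathcal A|/K}}{2nH}.$$
Each $\pi_j$ has full support, so $V_{\pi_j}=V$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $\hat g_j(x)$ is within $\xi$ of its mean $p_xc(x)$. Assume this event. In each epoch we then have $c\le\hat c_j\le1$ and $\sum_xp_x\hat c_j(x)\le J(\pi_j)+2n\xi$.

Let $U_j(\pi)$ be the expected sum of $r_j$ under $\pi$, and let $\sigma$ be optimal. Theorem 2(i) and (11) give
$$U_j(\bar\sigma)=U_j(\sigma)\ge\mathrm{OPT},\qquad U_j(\pi_j)\le\alpha\big(J(\pi_j)+2n\xi\big).$$
The performance difference identity (Kakade and Langford, 2002) states that
$$U_j(\bar\sigma)-U_j(\pi_j)=\sum_vd_\sigma(v)\sum_a\big(\bar\sigma(a\mid v)-\pi_j(a\mid v)\big)Q_j(v,a).$$

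For any sequence of payoffs in $[0,R]$, exponential weights with rate $\sqrt{8\ln|\mathcal A|/K}/R$ has regret at most $R\sqrt{K\ln|\mathcal A|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $0\le r_j\le2n$, so we may take $R=2nH$ at every state. Since $\sum_vd_\sigma(v)=H$, the average over $j$ of the identity above is at most $nH^2\sqrt{2\ln|\mathcal A|/K}\le\varepsilon/2$. Hence
$$\mathrm{OPT}\le\alpha\big(\max_jJ(\pi_j)+2n\xi\big)+\varepsilon/2.$$
The returned policy has value within $2n\xi$ of the maximum, and $4n\xi\alpha=\varepsilon/2$. Finally, each epoch needs only $N$ episodes of mean length $H$ and polynomial-size linear algebra. ∎

## D Policies with Little Memory

### D.1 Reduction to short detours

Let $w_t$ and $f$ be as in (12), and let $\operatorname{dist}(x)$ be the distance from the start to $x$. The following argument is due to Blum et al. (2007).

**Lemma 2.** *For every $\lambda\ge1$ there is a walk $W$ from the start to some state $z$, of length at most $\operatorname{dist}(z)+H/\lambda$, such that*
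$$\sum_{x\in W}\gamma^{\operatorname{dist}(x)}f(x)\ge\frac{\mathrm{OPT}}{4\lambda}.$$

*Proof.* The excess $e_t=t-\operatorname{dist}(w_t)$ is nondecreasing. Suppose that it reaches $H$, and replace the walk up to that time by a shortest path. Every state discovered from that time on is then reached at least $H$ steps sooner. By (12), optimality and $\gamma^{-H}>2$, these states contribute at most $\mathrm{OPT}/2$ to the original walk.

Group the times with $e_t<H$ by $\lfloor\lambda e_t/H\rfloor$. This gives at most $2\lambda$ intervals, and one of them contributes at least $\mathrm{OPT}/(4\lambda)$. Let $W$ take a shortest path to the beginning of that interval and follow it to its last discovery. ∎

Erase loops from $W$ to obtain a simple path $\Gamma$ from the start to $z$. At most $H/\lambda$ steps are erased, and $\Gamma$ reaches each of its vertices $y$ by step $\operatorname{dist}(y)+H/\lambda$.

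Our policies follow $\Gamma$ and make random closed detours from it. They act arbitrarily after finishing at $z$. Ignoring termination of the episode, we will arrange that:

1. Each state $x$ of $W$ outside $\Gamma$ is visited with probability at least $1/2$, on a detour from a vertex $y\in\Gamma$ that can be reached from $x$ within $H$ steps.
2. The detours have total expected length at most $H/4$.

Here $\operatorname{dist}(y)\le\operatorname{dist}(x)+H$. By Markov's inequality, each $x\in W$ is then visited by time $\operatorname{dist}(x)+3H$ with probability at least $1/4$. Lemma 2 and (12) give value at least
$$\frac{\gamma^{3H}}4\cdot\frac{\mathrm{OPT}}{4\lambda}=\Omega(\mathrm{OPT}/\lambda).$$

### D.2 Proof of Theorem 5(a)

Put $\mu=1+\log_2H$ and $\lambda=8\mu$. Extend $\Gamma$ to a spanning tree of the graph traversed by $W$. Its other edges, at most $H/\lambda$ in number, form trees hanging from $\Gamma$. At each non-leaf vertex outside $\Gamma$, call one child with a largest subtree *heavy*. All other children in the hanging trees are *light*.

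The memory is $\downarrow$ or $\uparrow$, initially $\downarrow$. The policy has three rules.

- On $\Gamma$, choose a light child, each with weight $\mu$, or continue along $\Gamma$, with weight $1$. The memory stays $\downarrow$.
- At a non-leaf outside $\Gamma$ with memory $\downarrow$, choose a child uniformly. The memory stays $\downarrow$.
- At a leaf outside $\Gamma$, or with memory $\uparrow$, move to the parent. Set the memory to $\uparrow$ if the vertex just left is heavy, and to $\downarrow$ otherwise.

A trip into a light child descends its path of heavy edges once and climbs back. On the way down, it makes a geometric number of trips, with mean $1$, into each light child of that path.

Suppose that $x$ lies below $j$ further light edges. By (2) and induction, the trip visits $x$ with probability $1/(j+1)$. Each such edge at least halves the subtree size, so $j+1\le\mu$. Each light child of $\Gamma$ receives a geometric number of trips with mean $\mu$, so (2) gives condition 1.

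Every edge outside $\Gamma$ is crossed $2\mu$ times in expectation. The detours thus have expected length at most $2\mu H/\lambda=H/4$, which is condition 2. ∎

### D.3 Proof of Theorem 5(b)

Put $\lambda=16D^2H^{1/(D+1)}$ and $B=\lceil(H/\lambda)^{1/D}\rceil$. Then $8D^2B\le\lambda$.

The erased steps form a directed multigraph with equal in- and out-degrees. Its components are vertex-disjoint. Each meets $\Gamma$ and has an Euler tour. We use one memory state to follow $\Gamma$ and reuse the other $2D$ in every component.

**Construction.** Fix a component with tour $u_0,\dots,u_k=u_0$, where $u_0\in\Gamma$. Pad the tour to length $B^D$ with idle steps at $u_0$ that take no time.

We build an auxiliary multigraph. It has a *hub* $(t,j)$, located at $u_t$, for every level $0\le j\le D$ and every multiple $t$ of $B^j$ in $[0,B^D)$. Hub indices are read modulo $B^D$. The *root* is $o=(0,D)$. It also has *lane nodes* $(v,j,\downarrow)$ and $(v,j,\uparrow)$ for $j<D$.

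For each hub $(t,j)$ with $j<D$, let $t^-$ be the largest multiple of $B^{j+1}$ not exceeding $t$, and let $t^+=t^-+B^{j+1}$. Add the edges of two walks, keeping multiplicities:

- a descent from $(t^-,j+1)$, through $(u_i,j,\downarrow)$ for $i=t^-,\dots,t$, to $(t,j)$;
- an ascent from $(t,j)$, through $(u_i,j,\uparrow)$ for $i=t,\dots,t^+$, to $(t^+,j+1)$.

Discard unused nodes. Every hub of positive level starts $B$ descents and ends $B$ ascents. Every non-root hub also ends one descent and starts one ascent. So the multigraph is connected and Eulerian, and the root has out-degree $B$. Edges at hubs and idle edges take no time. The remaining $DBk$ edges are moves of the MDP.

A detour is an excursion from $o$ of the simple random walk on this multigraph. At $u_0$, the policy makes a geometric number of detours, with mean $2DB$, and then continues along $\Gamma$. After each move of a detour, the walk is at a lane node. This node is determined by the MDP state and one of $2D$ labels, which the policy stores. The policy simulates the timeless edges, and the coin toss at the root, until the next move.

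**Length.** The stationary distribution on edges is uniform, so an excursion crosses each edge $1/B$ times in expectation. Its expected duration is $Dk$. Over all components, the detours take expected time at most $2D^2BH/\lambda\le H/4$. This is condition 2.

**Visits.** Fix a level-$0$ hub $x$, and let $q$ be the probability that an excursion visits it. For hubs $y,y'$, let $C(y,y')$ be the out-degree of $y$ times the probability that the next hub after $y$ is $y'$. The out-degrees are stationary for the walk observed on hubs, so corresponding row and column sums of $C$ agree.

Let $g(y)$ be the probability of reaching $x$ before $o$ from $y$, with $g(x)=1$ and $g(o)=0$. Put $I(y)=\sum_{y'}C(y,y')(g(y)-g(y'))$. Then $I$ vanishes outside $\{x,o\}$, sums to zero, and satisfies $I(o)=-Bq$. Therefore
$$\sum_{y,y'}C(y,y')(g(y)-g(y'))^2=2\sum_yg(y)I(y)=2Bq.$$

Start from $y_0=x$. Obtain $y_{j+1}$ by leaving $y_j$ along the first edge of its ascent and running the walk to the next hub. The lane $(j,\uparrow)$ exits only to hubs of level $j+1$, so $y_D=o$. A pair $(y,y')$ occurs at most once in this sequence, and it does so with probability at most $C(y,y')$. By Cauchy–Schwarz,
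$$1\le D\,\mathbb E\sum_{j<D}(g(y_j)-g(y_{j+1}))^2\le2DBq.$$
Every vertex of the component carries a level-$0$ hub, so (2) gives condition 1. Taking $D=\lceil\log_2H\rceil$ gives the last claim of the theorem. ∎

## E Lower Bound for Policies with Memory

**Proof of Theorem 6.** Let $D$ be the largest positive integer with $D(mD)^D\le H$. If there is none, or if $D<4$, the claimed bound is at most a constant and there is nothing to prove. Otherwise $D=\Omega(\log H/(\log m+\log\log H))$. Put $b=mD$ and $s=\lfloor H/(Db^D)\rfloor$.

Take the complete $b$-ary tree of height $D$, and call its vertices *nodes*. Replace each edge between heights $j$ and $j+1$ by a path of length $sb^j$. The agent starts at the root, and $F$ counts visited leaves. A tour has length $2sDb^D\le2H$, so $\mathrm{OPT}\ge b^D/16$. We show that every $m$-state policy has value $J\le144\,b^D/D$.

**Sojourns.** A *sojourn* at a node $v$ begins when the agent reaches $v$ and the last node it visited was the parent of $v$. It ends on the next arrival at the parent, or with the episode. The whole episode is the only sojourn at the root.

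Let $W_j$ be $b^j$ times the expected number of sojourns at height $j$. For $j<D$, each of them is preceded by its own descent of a path of length $sb^j$. Hence
$$\sum_{j<D}W_j\le H/s\le2Db^D.\tag{13}$$
Let $R_j$ be the expected sum, over sojourns at height $j$, of the number of distinct leaves visited in the sojourn. Then $J=R_D\le\dots\le R_0$ and $R_j\le W_j$. We claim that, for $j\ge1$ with $W_j>0$,
$$R_{j-1}-R_j\ge\frac{(R_j-W_j/D)_+^2}{2W_j}.\tag{14}$$

**Repeated visits.** Cut a sojourn at a node $v$ of height $j$ into pieces at its visits to $v$. Each piece contains at most one sojourn at a child.

Let $i_1$ be the initial memory. Up to its last visit to $(v,i_1)$, the sojourn consists of first-return loops at $(v,i_1)$. Then comes one *exceptional* piece, which ends the sojourn or leads to some $(v,i_2)$. Continue in the same way from there. The memories $i_1,i_2,\dots$ are distinct. So there are at most $m$ exceptional pieces, and together they visit at most $mb^{j-1}=b^j/D$ leaves.

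The probability of a sojourn is the product of the probabilities of its loops and exceptional pieces. Thus, given $i_1,i_2,\dots$, the loops at each $i_t$ are independent, identically distributed and geometric in number, independently across $t$.

Fix a leaf $x$ below $v$, and let $Z$ count the loops that visit it. Conditionally, $Z$ is a sum of independent geometric variables. Let $a_t$ be the probability that the $t$-th is nonzero, and put $z=\prod_t(1-a_t)=\Pr(Z=0)$. Then $\Pr(Z=1)=z\sum_ta_t\le z\ln(1/z)$, so
$$\Pr(Z\ge2)\ge1-z+z\ln z\ge\tfrac12(1-z)^2=\tfrac12\Pr(Z\ge1)^2.$$
By Jensen's inequality, this bound also holds given only the starting pair $(v,i_1)$.

If $Z\ge2$, then within this sojourn $x$ is counted at least twice in $R_{j-1}$ and only once in $R_j$. Now sum over starting pairs and leaves, weighting each starting pair by its expected number of sojourns. The total weight is $W_j$. The weighted sum of $\Pr(Z\ge1)$ is at least $R_j-W_j/D$, by the bound on exceptional pieces. Cauchy–Schwarz gives (14).

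**Summing over heights.** We may assume that $J>8b^D/D$. By (13), at least $D/2-1\ge D/4$ of the heights $1\le j<D$ have $W_j\le4b^D$. For each of them, $R_j\ge J\ge2W_j/D$. So (14) gives $R_{j-1}\ge R_j+R_j^2/(8W_j)$, and therefore
$$\frac1{R_j}-\frac1{R_{j-1}}\ge\frac1{8W_j+R_j}\ge\frac1{36b^D}.$$
At all other heights the difference is nonnegative. Summing gives $1/J\ge D/(144b^D)$. ∎
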